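# Sharp Bounds on the Number of Particles for Reversible Time-Homogeneous Feynman-Kac Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many particles are needed to estimate the normalising constant of a time-homogeneous Feynman-Kac formula over $n$ steps. The Markov kernel is assumed reversible, the potential bounded and integrable under the reversing measure, and the initial density bounded. No drift, minorization, irreducibility or spectral gap condition is imposed. It is shown that $e^{o(n)}$ particles always suffice, which is false without reversibility. The underlying bound is explicit, and its leading term is attained, with the exact constant, by a sequence of killed random walks. Under a spectral gap, polynomially many particles suffice, and the worst-case exponent is an explicit function of two spectral radii. Finally, for a stationary reversible chain, a linear variance bound holds for every bounded logarithmic potential if and only if the chain leaves sets of small measure in one step with probability tending to one. Otherwise no subexponential population size serves for all such potentials.

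## 1 Introduction

Let $\{X_n;n\ge0\}$ be a Markov chain on a measurable space $\mathsf X$, with kernel $M$ and initial law $\eta$. Let $U:\mathsf X\to[-\infty,0]$ be a logarithmic potential and set $G:=e^U$. Any $U$ which is bounded above takes this form after subtraction of a constant. Consider

$$\gamma_n(\varphi):=\mathbb E\Big[\varphi(X_n)\prod_{k=0}^nG(X_k)\Big],\qquad Z_n:=\gamma_n(1).$$

With $Q(x,dy):=M(x,dy)G(y)$, we have $\gamma_n=\gamma_0Q^n$. The constant $Z_n$ may be a survival probability or the price of a barrier option. In diffusion Monte Carlo its decay rate is a ground state energy.

Averaging over independent paths typically needs a sample size exponential in $n$. Whiteley, Kantas and Jasra (2012) proved that order $n$ interacting particles suffice under multiplicative drift, minorization and density conditions. This leaves two questions. Does interaction still remove the exponential cost when such conditions fail? And for which kernels does the linear bound hold? We answer both for reversible chains, in the setting of Section 1.3.

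### 1.1 Interacting Particle Systems

The particles $\zeta_0^1,\dots,\zeta_0^N$ are independent with law $\eta$. Given the past, each particle of generation $n$ independently selects parent $j$ with probability proportional to $G(\zeta^j_{n-1})$, and then moves from that parent according to $M$. Set $\eta_n^N:=N^{-1}\sum_i\delta_{\zeta_n^i}$ and

$$Z_n^N:=\prod_{k=0}^n\eta_k^N(G),\qquad \gamma_n^N(\varphi):=Z_{n-1}^N\,\eta_n^N(G\varphi),\qquad Z^N_{-1}=Z_{-1}:=1.$$

If $\eta_k^N(G)=0$, all later estimates are zero. These estimates are unbiased (Del Moral, 2004). We measure the cost by

$$\mathcal N_n:=\min\Big\{N_0:\ \mathbb E\big|Z_n^N/Z_n-1\big|\le\tfrac12\ \text{ for all }N\ge N_0\Big\}.$$

### 1.2 Regularity Assumptions in Earlier Work

Cérou, Del Moral and Guyader (2011) obtained a relative variance of order $n/N$ under a uniform mixing condition. Whiteley, Kantas and Jasra (2012) extended this to non-compact spaces, under assumptions which give the Feynman-Kac kernel a discrete spectrum. Later stability results on non-compact spaces also combine control at infinity with local mixing. See Whiteley (2013), Douc, Moulines and Olsson (2014), and the account of recent work in Caffarel, Del Moral and Gerber (2026, Section 1.4.3), whose models are reversible.

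For sequential samplers, in which each kernel preserves the current target, Schweizer (2012) and Eberle and Marinelli (2013) derive $L^p$ stability from mixing and functional inequalities. Golowich et al. (2026) instead assume control of the discrepancy between the intermediate laws and the marginals of the final one. In the other direction, Jarret, Jordan and Lackey (2016) give reversible models in which diffusion Monte Carlo is exponentially costly in the size of the system.

To our knowledge, no subexponential bound in $n$ has been proved for general reversible models, and the kernels admitting a linear bound for all bounded $U$ have not been identified.

### 1.3 Setting and Main Results

Assume that $M$ is reversible with respect to a $\sigma$-finite measure $m$ with $0<m(G)<\infty$, and scale $m$ so that $\pi:=Gm$ is a probability. Assume also that $\eta=fm$ with $f$ bounded, and that $Z_1>0$. The chain need not be ergodic. The operator $Q$ is self-adjoint on $L^2(\pi)$. Write $\lambda$ for its norm and set

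$$\beta:=\operatorname{arccosh}(1/\lambda),\qquad D_n:=\log\frac{\|f\|_2\,\lambda^n}{Z_n}\ \ge0 .$$

The results are as follows.

- **With no further assumption**, $\log\mathcal N_n=o(n)$. Theorem 3.1 gives a non-asymptotic bound on $\log \mathcal N_n$ whose leading term, for $\log n\ll D_n\ll n$, is
$$\beta\sqrt{nD_n/2}.$$
This term is attained by a sequence of models (Proposition 4.2). Without reversibility $\mathcal N_n$ can grow exponentially (Proposition 4.3).

- **With a spectral gap**, the cost is polynomial. Let $r$ be the limiting norm of $Q$ on sets of vanishing measure, which is at most its essential spectral radius. Suppose that $r<\lambda$ after inaccessible states have been discarded. Theorem 3.2 gives $\mathcal N_n\le n^{\max(1,1/b_*)+o(1)}$, where
$$b_*:=\frac{2\operatorname{arccosh}(\lambda/r)}{\operatorname{arccosh}(1/r)-\operatorname{arccosh}(\lambda/r)},\tag{1.1}$$
with $b_*:=\infty$ if $r=0$ or $\lambda=1$. This exponent is attained for every $0<r<\lambda<1$ (Proposition 4.1).

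- **For a stationary chain**, Theorem 3.3 gives a necessary and sufficient condition on $M$ for a linear variance bound to hold for all bounded $U$. It follows from multiplicative drift for $M$ together with a local density bound. When it fails, every subexponential population size is insufficient for some bounded $U$.

Section 2 contains the spectral estimates, Section 3 the particle results and Section 4 the examples. The remaining proofs are in Appendices A and B.

## 2 Spectral Estimates in $L^p$

### 2.1 Notations and Conventions

Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\pi$, and $\|\cdot\|_p$ also denotes the operator norm. Write

$$\bar Q:=Q/\lambda,\qquad u_j:=\bar Q^j1,\qquad Q_A:=1_AQ1_A,\qquad r:=\lim_{\delta\downarrow0}\ \sup_{\pi(A)\le\delta}\|Q_A\|_2 .$$

The number $r$ is a variant of the tail norm of Gong and Wu (2006). It is at most the essential spectral radius, since $\|1_AK\|_2\to0$ as $\pi(A)\to0$ for any $K$ of finite rank.

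By symmetry, $\gamma_k(\varphi)=\langle Q^kf,\varphi\rangle$. By unbiasedness, $\gamma_k^N$ almost surely gives no mass to any fixed $\pi$-null set. Inequalities between functions are therefore needed only $\pi$-almost everywhere. The letters $c$ and $C$ denote positive finite constants which do not depend on $n$ or $N$ and may change between appearances.

### 2.2 Assumptions

**(H1)** $M$ is reversible with respect to $m$, $\ 0\le G\le1$, $\ m(G)=1$, $\ \eta=fm$ with $f$ bounded, and $Z_1>0$.

**(H2)** The set $E:=\{\sum_kQ^kf>0\}$ has full $\pi$-measure.

**(H3)** $r<\lambda$.

*Remark 2.1.* Assumption (H2) is only a normalisation. Since $\gamma_k(E^c)=0$ for all $k$, replacing $G$ by $G1_E$ changes neither $Z_n$ nor the law of $Z_n^N$. After rescaling $m$, the new model satisfies (H1)–(H2).

### 2.3 Results

The first lemma is the source of all the sharp constants. For $0<t\le1$ and $0<s<1$, set

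$$\Lambda(t,s):=t\cosh\big(s\operatorname{arccosh}(1/t)\big),$$

extended continuously by $\Lambda(0,s):=0$.

**Lemma 2.1.** *Let $K$ be a $\pi$-symmetric sub-Markov kernel with $\|K\|_2\le t$, where $0<t\le1$. Let $2<p<\infty$ and $s=1-2/p$. Then*

$$\|K^n\|_p\le e(n+1)\Lambda(t,s)^n,\qquad n\ge0 .$$

*Proof.* The cases $t=1$ and $n=0$ are immediate. Otherwise let $a:=\operatorname{arccosh}(1/t)$ and $\Lambda:=\Lambda(t,s)$.

The derivative of $\cosh(su)$ with respect to $\cosh u$ is $s\sinh(su)/\sinh u$. This lies in $[0,1]$ and decreases in $u>0$, so $\cosh(su)$ is a concave function of $\cosh u$. Its tangent at $u=a$ gives

$$\cosh(su)\le A+B\cosh u,\qquad A+B\cosh a=\cosh(sa),\qquad 0\le B\le1 .$$

Taking $u=0$ shows that $A\ge0$. Taking $u=\log(y/z)$ and multiplying by $yz$ gives

$$\tfrac12\big(y^{1+s}z^{1-s}+y^{1-s}z^{1+s}\big)\le Ayz+\tfrac12B(y^2+z^2),\qquad y,z\ge0 .$$

For bounded $w\ge0$, put $y=w(x)^{p/2}$ and $z=w(x')^{p/2}$, and integrate against the symmetric measure $\pi(dx)K(x,dx')$. This yields

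$$\langle Kw,w^{p-1}\rangle\le(At+B)\|w\|_p^p=\Lambda\|w\|_p^p .\tag{2.1}$$

Now let $\varphi\ge0$ be bounded, let $\rho:=(1+1/n)\Lambda$, and take $w:=\sum_{j=0}^n\rho^{-j-1}K^j\varphi$. Then $\rho w\le\varphi+Kw$. Pairing with $w^{p-1}$ and using (2.1) and Hölder's inequality gives $(\rho-\Lambda)\|w\|_p\le\|\varphi\|_p$. Since $K^n\varphi\le\rho^{n+1}w$,

$$\|K^n\varphi\|_p\le\frac{\rho^{n+1}}{\rho-\Lambda}\|\varphi\|_p\le e(n+1)\Lambda^n\|\varphi\|_p .$$

Monotone convergence and $|K^n\varphi|\le K^n|\varphi|$ complete the proof. ∎

*Remark 2.2.* Inequality (2.1) is a form of the Stroock–Varopoulos inequality, which Liskevich and Semenov (1996) use in a similar way for Schrödinger semigroups. A bound of the same order also follows from the Chebyshev expansion of Carne (1985). Plain interpolation gives the rate $t^{1-s}$, with a loss of first order in $s$. Here the loss is of second order, and this produces the square root in Theorem 3.1.

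The next three results are proved in Appendix A.

**Lemma 2.2.** *Under (H1)–(H2), $Z_n>0$ for all $n$, and $D_n=o(n)$.*

**Lemma 2.3.** *Assume (H1), and let $r'>r$ and $J\ge1$. There is a finite $C_J\ge1$ with the following property. For each non-negative $\varphi\in L^2$ there is a set $A$ such that $\|Q_A\|_2\le r'$ and*

$$\bar Q^J\varphi\le\lambda^{-J}Q_A^J\varphi+C_J\|\varphi\|_2 .$$

Under (H3), a drift function can be constructed from this splitting.

**Proposition 2.4.** *Assume (H1)–(H3), and let $p=2+b$ with $0<b<b_*$. Then:*

1. *$B_p:=\sup_n\|\bar Q^n\|_p<\infty$.*
2. *There are an integer $I\ge1$ and functions $v\ge1$, $h\ge0$ in $L^p$ such that $\bar Q^Ih=h$ and $\bar Q^Iv\le\frac23v+4h$.*
3. *$\inf_n\lambda^{-n}Z_n>0$.*

## 3 Non-Asymptotic Error Bounds

### 3.1 Main Theorems

**Theorem 3.1.** *Assume (H1). For $n\ge0$ and $0<\varepsilon<1$, set*

$$L:=D_n+\log\frac{8(n+1)^3}{\varepsilon},\qquad c_0:=\frac{(\|f\|_\infty/\|f\|_2)^{1/2}}{\min(\lambda,Z_0)}.$$

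*Then*

$$N\ge\frac{c_0}{\varepsilon}\exp\Big(\beta\sqrt{nL/2}+L\Big)\quad\Longrightarrow\quad\mathbb E\Big|\frac{Z_n^N}{Z_n}-1\Big|\le3\varepsilon .$$

*Moreover, $\log\mathcal N_n=o(n)$ for every model satisfying (H1).*

**Theorem 3.2.** *Assume (H1)–(H3).*

1. *Let $0<b\le1$ with $b<b_*$. There is a constant $C$, depending on the model and on $b$, such that for all $n$, $N$ and $0<\varepsilon\le1$,*
$$\mathbb P\Big(\Big|\frac{Z_n^N}{Z_n}-1\Big|>\varepsilon\Big)\le\frac{C(n+1)}{\varepsilon^{1+b}N^b}.$$
*Hence $\mathcal N_n=O(n^{1/b})$. In particular, $\mathcal N_n=O(n)$ if $(1+3\lambda)r^2<4\lambda^3$.*

2. *If $r<\lambda^2$, there is a constant $C$, depending on the model, such that*
$$N\ge n+1\quad\Longrightarrow\quad\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}-1\Big)^2\Big]\le\frac{C(n+1)}N .\tag{3.1}$$

**Theorem 3.3.** *Let $M$ be reversible with respect to a probability measure $m$, and let $\eta=m$. The following are equivalent.*

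- *(a) $\sup\{\mathbb P(X_1\in A\mid X_0\in A):0<m(A)\le\delta\}\to0$ as $\delta\downarrow0$, where $\sup\emptyset:=0$.*
- *(b) For every bounded $U$, (3.1) holds with some constant $C$.*
- *(c) There is a sequence $N_n=e^{o(n)}$ such that, for every bounded $U$, $\mathcal N_n\le N_n$ for all large $n$.*

*Remark 3.1.* Write $\lambda=e^{-\tau E_0}$ and $r=e^{-\tau E_1}$, where $\tau$ is a time step. As $\tau\to0$, the condition for linear cost in Theorem 3.2 becomes $E_0<\frac89E_1$.

*Remark 3.2.* Suppose that $f$ is constant and that $\lambda$ has a unit eigenfunction $\psi$ with $\langle1,\psi\rangle\ge\delta$. Then $D_n\le2\log(1/\delta)$ for even $n$. Take an even $n$ of order $\epsilon^{-1}\log(2/\delta)$, where $0<\epsilon<1$. By Theorem 3.1, $n^{-1}\log Z_n^N$ estimates $\log\lambda$ to accuracy $\epsilon$, with any fixed confidence, using

$$\log N=O\big(\epsilon^{-1/2}\log(2/(\delta\epsilon))\big).$$

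The implied constant depends on the model only through $\lambda$ and $Z_0$. Up to iterated logarithms, the error is thus at most of order $(\log N)^{-2}$. This is the rate predicted by Brunet and Derrida (1997) for travelling fronts.

### 3.2 Construction of the Proof

We prove Theorem 3.1 here, and Theorems 3.2 and 3.3 in Appendix B. Let $\mathcal F_k$ be generated by the particles and their ancestry up to time $k$. Let $\mathbb P_n$ be the law of $(X_0,\dots,X_n)$ reweighted by $\prod_{k\le n}G(X_k)/Z_n$.

The first step holds without reversibility. It uses truncation, as in Chatterjee and Diaconis (2018), followed by an entropy estimate.

**Proposition 3.4.** *Suppose that $Q^{n-k}1\le K_k$ on a set $A_k$ for $0\le k\le n$, and let $q:=\mathbb P_n(X_k\notin A_k\text{ for some }k)$. Then*

$$\mathbb E\Big|\frac{Z_n^N}{Z_n}-1\Big|\le2q+\Big(\frac2{NZ_n}\sum_{k=0}^nZ_{k-1}K_k\Big)^{1/2}.$$

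*Proof.* We may assume $q<1$. Define $g_n:=1_{A_n}$ and $g_k:=1_{A_k}Qg_{k+1}$, so that $g_k\le K_k$. Call a particle of generation $k$ admissible if its ancestral line lies in $A_0\times\dots\times A_k$. Set

$$Y_k:=\frac{Z_{k-1}^N}N\sum_{i\text{ admissible}}(Gg_k)(\zeta_k^i),\qquad Y_{-1}:=\gamma_0(g_0)=(1-q)Z_n .$$

The transition rule shows that $Y$ is a bounded martingale. Given $\mathcal F_{k-1}$, the variable $Y_k$ is a sum of $N$ independent terms in $[0,Z_{k-1}^NK_k/N]$. Using $\log x\le x-1$, we obtain on $\{Y_{k-1}>0\}$

$$\mathbb E\Big[Y_k\log\frac{Y_k}{Y_{k-1}}\,\Big|\,\mathcal F_{k-1}\Big]\le\frac{\operatorname{Var}(Y_k\mid\mathcal F_{k-1})}{Y_{k-1}}\le\frac{Z_{k-1}^NK_k}N .$$

Summing over $k$ and using unbiasedness,

$$\mathbb E\big[Y_n\log(Y_n/Y_{-1})\big]\le\frac1N\sum_kZ_{k-1}K_k .$$

By Pinsker's inequality, $\mathbb E|Y_n-Y_{-1}|\le(2Y_{-1}N^{-1}\sum_kZ_{k-1}K_k)^{1/2}$. Finally, $Z_n^N-Y_n$ is non-negative with mean $qZ_n$, and $Z_n-Y_{-1}=qZ_n$. ∎

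*Proof of Theorem 3.1.* Put

$$F:=\|f\|_\infty/\|f\|_2,\qquad t:=\beta\sqrt{nL/2},\qquad K:=e(n+1)F^{1/2}e^t .$$

We apply Proposition 3.4 with $A_k:=\{u_{n-k}\le K\}$ and $K_k:=K\lambda^{n-k}$.

If $\beta n=0$, then $u_{n-k}\le1$ and $q=0$. Otherwise let $b:=4t/(\beta^2n)$, $p:=2+b$ and $s:=b/(2+b)$. By Lemma 2.1 and the bound $\cosh x\le e^{x^2/2}$,

$$\|\bar Q^j\|_p\le e(n+1)e^{js^2\beta^2/2},\qquad j\le n .$$

Also $(1+b)s^2\le b^2/4$ and $\|f\|_p\le\|f\|_2F^{s}\le\|f\|_2F^{b/2}$. The Markov and Hölder inequalities give

$$\begin{aligned}\mathbb P_n(X_k\notin A_k)&\le\frac{\lambda^n}{Z_n}K^{-b}\big\langle\bar Q^kf,u_{n-k}^{1+b}\big\rangle\le\frac{\lambda^n}{Z_n}K^{-b}\|\bar Q^kf\|_p\|u_{n-k}\|_p^{1+b}\\&\le e^2(n+1)^2\exp\big(D_n-bt+b^2\beta^2n/8\big)=e^2(n+1)^2e^{D_n-L}.\end{aligned}$$

Summing over $k$ gives $q\le\varepsilon$.

Next, $Z_{k-1}\le\|f\|_2\lambda^k/\min(\lambda,Z_0)$ for every $k\ge0$. Under the stated condition on $N$, therefore,

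$$\frac2{NZ_n}\sum_kZ_{k-1}K_k\le\frac{2e(n+1)^2c_0\,e^{t+D_n}}N\le\varepsilon^2 .$$

This proves the bound. For the last assertion, take $\varepsilon=1/6$ and use Remark 2.1 and Lemma 2.2. ∎

## 4 Examples

### 4.1 Cases Covered by the Theorems

**A barrier problem.** Let $M$ be the random walk with Gaussian increments of mean $-\mu<0$ and variance one. Let $G=1_{(0,\infty)}$ and $\eta=M(0,\cdot)$. Then (H1)–(H2) hold with $m(dx)\propto e^{-2\mu x}dx$. Since $Z_n\sim cn^{-3/2}e^{-\mu^2n/2}$ (Iglehart, 1974), there is no spectral gap. Theorem 3.1 nevertheless gives $\log\mathcal N_n=O(\sqrt{n\log n})$.

In the next three cases $M$ is reversible with respect to a probability $m$, and $\mathsf J(dx,dy):=m(dx)M(x,dy)$.

**Multiplicative drift.** Suppose that $M(e^V)\le e^{(1-\delta)V+c}$ for a finite $V\ge1$ and some $0<\delta<1$, and let $C_d:=\{V\le d\}$. Suppose also that for each large $d$ there are $t\ge1$ and a finite measure $\nu_d$ with $(1_{C_d}M1_{C_d})^t(x,\cdot)\le\nu_d$ for all $x$. These are the drift and density conditions of Whiteley, Kantas and Jasra (2012), applied to $M$. They imply condition (a) of Theorem 3.3.

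Indeed, let $d<d'$ and $B:=A\cap C_{d'}$. Schur's test with $e^V$ outside $C_d$, and Markov's inequality for jumps from $C_d$ to $C_{d'}^c$, give

$$\mathsf J(A\times A)\le\big(e^{c-\delta d}+2e^{c+d-d'}\big)m(A)+\mathsf J(B\times B).$$

Remove from $B$ an $m$-null set carrying the singular part of $\nu_{d'}$. Jensen's inequality for the spectral measure of $1_BM1_B$ gives $(\mathsf J(B\times B)/m(B))^{2t}\le\nu_{d'}(B)$, which tends to zero with $m(A)$. Now let $m(A)\to0$, then $d'\to\infty$, then $d\to\infty$.

**Infinite dimensions.** If $M$ maps $L^2(m)$ boundedly into $L^p(m)$ for some $p>2$, then $\mathsf J(A\times A)\le Cm(A)^{3/2-1/p}$, so (a) holds. By Gaussian hypercontractivity, this covers a countable product of identical stationary Gaussian autoregressions.

**Rejections.** If $m$ has no atoms and the chain holds in place with positive probability, then (a) fails. This includes uniformly ergodic Metropolis chains with continuous targets and a positive rejection rate.

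### 4.2 Cases Attaining the Bounds

For $\alpha>0$, write $p_\pm:=e^{\mp\alpha}/(2\cosh\alpha)$.

#### 4.2.1 A Queue with a Penalty for Idleness

**Proposition 4.1.** *For any $0<r<\lambda<1$, there is a model satisfying (H1)–(H3) with these values of $r$ and $\lambda$ for which $\log\mathcal N_n/\log n\to\max(1,1/b_*)$.*

The mechanism is that of semi-pushed fronts (Birzu, Hallatschek and Korolev, 2018; Tourniaire, 2024).

*Proof.* Let $\alpha:=\operatorname{arccosh}(1/r)$, $\omega:=\operatorname{arccosh}(\lambda/r)$ and $\theta:=\alpha-\omega$, so that $b_*=2\omega/\theta$. On $\{0,1,\dots\}$ take

$$M(x,x+1)=p_+,\qquad M(x,\max(x-1,0))=p_-,\qquad\eta=\delta_0 .$$

Then $m(x)\propto e^{-2\alpha x}$. Set $H(x):=e^{\theta x}$, $h:=MH/\lambda$ and $G:=H/h$. Direct calculation gives $G(x)=1$ for $x\ge1$, $\ 0<G(0)<1$, $\ h\ge1$ and $Qh=\lambda h$.

Since $h\in L^2$, Schur's test gives $\|Q\|_2=\lambda$. Away from zero the symmetrised kernel has entries $r/2$, so its limiting norm on small sets is $r$. The upper bound on $\mathcal N_n$ now follows from Theorem 3.2.

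For the lower bound, $Y_k:=\lambda^{-k}\gamma_k^N(h)$ is a martingale, and $Z_n^N/Z_n\le CY_n$ by Proposition 2.4. Since $\mathbb E|W-1|\ge1-\mathbb E\sqrt W$ for $W\ge0$, it suffices to make $\mathbb E\sqrt{Y_n}$ small. Condition on $\mathcal F_k$ and write $V:=Y_{k+T}/Y_k$. Then

$$\mathbb E\sqrt V=1-\tfrac12\mathbb E(\sqrt V-1)^2 .\tag{4.1}$$

*The linear lower bound.* For $T=1$, $V$ is an average of $N$ independent copies of a mean-one variable $\chi$ proportional to $H(\zeta^1_{k+1})$. With probability $2p_+p_-$, two children of the same parent have values of $H$ differing by a factor of at least $e^\theta$. Hence $\mathbb E|\chi-1|\ge c$.

The Marcinkiewicz–Zygmund inequality then gives $\mathbb E|V-1|\ge cN^{-1/2}$. Also $(\mathbb E|V-1|)^2\le4\mathbb E(\sqrt V-1)^2$. By (4.1), $\mathbb E\sqrt{Y_n}\le Ce^{-cn/N}$, and so $\mathcal N_n\ge cn$.

*The power lower bound.* Fix $\varepsilon>0$ and let $N$ be large. Put

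$$\bar h:=\frac{\gamma_k^N(h)}{Z_k^N},\qquad B:=\{h\ge\bar hN^{1+\varepsilon}\},\qquad V':=\frac{\gamma_{k+T}^N(h1_B)}{\lambda^T\gamma_k^N(h)}\le V.$$

Choose an integer $x=(1+\varepsilon)\theta^{-1}\log N+O(1)$ such that a climb of $x$ from $\{h\ge\bar h/2\}$ ends in $B$. Choose $T=x/\tanh\omega+O(1)$ with the parity of $x$.

The mean of $V'$ is the probability that the twisted chain, with kernel $Q(y,z)h(z)/(\lambda h(y))$, is in $B$ after $T$ steps. Its initial law is proportional to $h\gamma_k^N$, and so gives mass at least $1/2$ to $\{h\ge\bar h/2\}$.

Away from zero this chain steps up and down with probabilities $e^{\mp\omega}/(2\cosh\omega)$. Exchanging these probabilities multiplies the probability of a path of displacement $x$ by $e^{2\omega x}$, and gives a walk with drift $\tanh\omega$. The ballot theorem and Stirling's formula therefore yield

$$\mathbb EV'\ge cT^{-1/2}e^{-2\omega x}\ge N^{-(1+2\varepsilon)b_*}.$$

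By monotone coupling, $Q^J1\ge Q^J1(0)\ge c_1\lambda^J$ for all $J$, with some $c_1\in(0,1)$. The deviation of $Z_{j+J}^N/Z_j^N$ from its mean given $\mathcal F_j$ is a sum of $J$ centred averages, each of $N$ conditionally independent variables in $[0,1]$. By Hoeffding's inequality, this ratio exceeds $c_1\lambda^J/2$ except with probability exponentially small in $N$. Since $T=O(\log N)$, a large fixed $J$ gives

$$Z_{k+T}^N\ge\lambda^TN^{-\varepsilon/2}Z_k^N$$

outside an event of probability at most $e^{-cN}$.

When this inequality holds, a single particle in $B$ forces $V\ge N^{\varepsilon/2}\ge4$. Moreover $V\le N^C$ always, since steps have length at most one and $G$ is bounded below. Thus $\mathbb E[V;V\ge4]\ge N^{-(1+3\varepsilon)b_*}$, and (4.1) gives

$$\mathbb E\sqrt{Y_n}\le C\exp\big(-\tfrac18\lfloor n/T\rfloor N^{-(1+3\varepsilon)b_*}\big).$$

For $N=\lceil n^\kappa\rceil$ with $0<\kappa<1/b_*$, this tends to zero if $\varepsilon$ is small. ∎

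#### 4.2.2 A Walk between Two Barriers

**Proposition 4.2.** *Let $0<\lambda_0<1$ and $\log n\ll d_n\ll n$. There are models satisfying (H1)–(H2), one for each horizon $n$, such that $\lambda\to\lambda_0$, $\ \log c_0=O(d_n)$, $\ D_n\sim d_n$ and*

$$\log\mathcal N_n\sim\beta\sqrt{nD_n/2}.$$

*Proof.* Write $d=d_n$, and set $\alpha:=\operatorname{arccosh}(1/\lambda_0)$, $R:=\lceil\sqrt{nd/2}\rceil$ and $\ell:=\lceil2d/\alpha\rceil$. Then $d\ll R\ll n$.

On $\mathbb Z$, let the walk step away from zero with probability $p_-$ and towards it with probability $p_+$. From zero it moves to $\pm1$ with equal probabilities. Take $G=1_{[-R,R+\ell]}$ and $\eta=\delta_{-R}$. Then $m(x)$ is proportional to $e^{2\alpha|x|}$ up to bounded factors, and

$$\|f\|_2=\|f\|_\infty^{1/2}\asymp e^{\alpha\ell}\asymp e^{2d}.$$

The symmetrised kernel $S(x,y):=(\pi(x)/\pi(y))^{1/2}Q(x,y)$ equals $\lambda_0/2$ on each edge of the interval, except for a smaller positive constant on the two edges at zero. Hence $\lambda\le\lambda_0$ and $\lambda\to\lambda_0$.

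*The mass of crossing paths.* Let $y\in\{R+\ell-1,R+\ell\}$ have the parity of $n-R$. Cross from $-R$ to $y$ in four legs, the second ending at zero. Each leg has $T=n/4+O(1)$ steps and displacement $R/2+O(\ell)$. Require the first and third legs to stay above their starting points, and the others to stay below their end points.

By the ballot theorem and Stirling's formula, each leg has $2^Te^{-(1+o(1))d/4}$ realisations. At most $2^Te^{-(1+o(1))9d/16}$ of these have range exceeding $3R/4$. The remaining legs combine into paths which stay in the interval and visit zero once. Consequently

$$Z_n\ge c\|f\|_2S^n(-R,y)\ge\|f\|_2\lambda_0^ne^{-(1+o(1))d}.\tag{4.2}$$

So $D_n\le(1+o(1))d$, and Theorem 3.1 gives $\log\mathcal N_n\le(1+o(1))\alpha R$.

*Failure to cross.* Let $N=\lceil e^{aR}\rceil$ with $0<a<\alpha$, and consider the potential $G^-:=1_{[-R,-1]}$. A count of Dyck paths, discarding those of height at least $R$, gives the first inequality in

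$$n^{-2}\lambda_0^k\le Z_k^-\le C\lambda_0^k,\qquad k\le n .$$

The second holds because $\|f\|_2=O(1)$ in this model. The model also has $c_0=O(1)$ and $\max_{k\le n}D_k=O(\log n)$. Since $R\gg\sqrt{n\log n}$, Theorem 3.1 applies to it with $\varepsilon=n^{-2}$. With probability tending to one, therefore, $Z_k^{-,N}\ge n^{-2}\lambda_0^k/2$ for all $k\le n$.

In the same system,

$$\mathbb E\big[Z_{k-1}^{-,N}\eta_k^N(\{0\})\big]=p_+\gamma_{k-1}^-(\{-1\})\le Ce^{-\alpha R}\lambda_0^k .$$

The probability that any particle reaches zero by time $n$ is thus at most $Cn^3Ne^{-\alpha R}+o(1)=o(1)$.

The systems for $G$ and $G^-$ can be coupled to agree until zero is reached. By (4.2), $Z_n^-/Z_n\to0$. Hence $Z_n^N/Z_n\to0$ in probability, and $\log\mathcal N_n\sim\alpha R$. Theorem 3.1 then forces $D_n\ge(1-o(1))d$. ∎

### 4.3 A Case without Reversibility

**Proposition 4.3.** *There are a geometrically ergodic chain on a countable space, started from a fixed state, and a bounded $U$ for which $\mathcal N_n>2^{n/3}$ for all large $n$.*

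*Proof.* Start from zero. Let $M(x,x-1)=1$ for $x\ge1$, and let $M(0,\ell-1)=c_1\ell^{-2}2^{-\ell}$ for $\ell\ge1$. Take $G(0)=g$ and $G=1$ elsewhere, with $g\in(0,1)$ chosen so that $a_\ell:=gc_1\ell^{-2}$ sums to $1/2$.

The visits to zero split the $n+1$ times into parts of lengths $\ell_1,\dots,\ell_k$, the last possibly an incomplete cycle. Each such splitting contributes between $\prod_i a_{\ell_i}$ and $2\prod_i a_{\ell_i}$ to $2^{n+1}Z_n$. In particular $2^{n+1}Z_n\ge cn^{-2}$.

If a path never exceeds $n/2-1$, then all its parts are at most $n/2$, so the two largest are at least $n/(2k)$. The largest is determined by the others. The total contribution of such paths to $2^{n+1}Z_n$ is therefore at most

$$C\sum_kk^2\cdot\frac{k^2}{n^2}\cdot\frac kn\cdot2^{-k}=O(n^{-3}).$$

With $N=\lceil2^{n/3}\rceil$, the probability that any particle exceeds $n/2-1$ is at most $CnN2^{-n/2}\to0$. Outside that event, $Z_n^N$ equals the variable $Y_n$ in the proof of Proposition 3.4, taken with $A_k=[0,n/2-1]$. Its mean is $O(Z_n/n)$, so $Z_n^N/Z_n\to0$ in probability. ∎

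## 5 Summary

Under (H1), reversibility and time-homogeneity remove the exponential cost of estimating $Z_n$. A spectral gap makes the cost polynomial. Nearest-neighbour walks with drift attain both bounds. For stationary chains, condition (a) of Theorem 3.3 separates linear variance for all bounded $U$ from the absence of any common subexponential bound.

The results do not cover $U$ unbounded above, models with $m(G)=\infty$, or the limit $n\to\infty$ with $N$ fixed. The bound of Theorem 3.1 contains no dimension, but $D_n$ and $c_0$ may be large for high-dimensional models.

## A Proofs and Auxiliary Results for Section 2

*Proof of Lemma 2.2.* Since $Z_1>0$, we have $\lambda>0$. Let $0<t<\lambda$, and choose $\varphi\ge0$ with $\|Q\varphi\|_2>t\|\varphi\|_2$. By (H2) and dominated convergence, we may assume that $\varphi\le J$ and $\varphi\le J\sum_{j\le J}Q^jf$ for some integer $J$. Jensen's inequality for the spectral measure, together with monotonicity of $Z_n$, gives

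$$t^{2k}\|\varphi\|_2^2\le\langle\varphi,Q^{2k}\varphi\rangle\le J^2\sum_{j\le J}Z_{2k+j}\le J^2(J+1)Z_{2k}.$$

Monotonicity handles odd times. Since also $Z_n\le\|f\|_2\lambda^n$, the result follows. ∎

*Proof of Lemma 2.3.* Choose $0<\delta\le1$ such that $\pi(A)\le\delta$ implies $\|Q_A\|_2\le r'$. Put

$$a:=(J+1)\|\varphi\|_2/\delta,\qquad A:=\bigcup_{j=0}^J\{\bar Q^j\varphi>a\}.$$

Since $\|\bar Q^j\varphi\|_1\le\|\varphi\|_2$, we have $\pi(A)\le\delta$. By induction on $j\le J$, treating $A$ and $A^c$ separately,

$$\bar Q^j\varphi\le\lambda^{-j}Q_A^j(1_A\varphi)+a\lambda^{-j}.$$

Take $C_J:=(J+1)/(\delta\lambda^J)$. ∎

*Proof of Proposition 2.4.* With $s=b/(2+b)$, the condition $b<b_*$ is equivalent to $\Lambda(r,s)<\lambda$. Choose $r'\in(r,1)$ with $\Lambda(r',s)<\lambda$. By Lemma 2.1, the operators $\lambda^{-J}Q_A^J$ of Lemma 2.3 have $L^p$ norm at most

$$\vartheta_J:=e(J+1)\big(\Lambda(r',s)/\lambda\big)^J\longrightarrow0 .$$

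*Part 1.* When $\vartheta_J\le1/2$, we have $\|\bar Q^J\varphi\|_p\le\frac12\|\varphi\|_p+C_J\|\varphi\|_2$. Iterate this, using $\|\bar Q\|_2=1$ and $\|\bar Q\|_p\le1/\lambda$.

*Part 2.* By the spectral theorem, $u_{2l}$ converges in $L^2$ to some $h\ge0$ with $\bar Q^2h=h$. Part 1 also holds for a slightly larger $p$, so the convergence holds in $L^p$ by interpolation.

Choose $J$ with $\vartheta_JB_p\le1/4$. Then choose an even $I\ge J$ such that $w:=|u_I-h|$ satisfies $\|w\|_p\le1/(8C_J)$. For non-negative $\varphi\in L^p$, Lemma 2.3 applied to $\bar Q^{I-J}\varphi$ gives a function $\varphi'\ge0$ with

$$\bar Q^I\varphi\le\varphi'+C_J\|\varphi\|_p,\qquad\|\varphi'\|_p\le\tfrac14\|\varphi\|_p .$$

Define $a_0:=1$, $\varphi_0:=0$ and, recursively,

$$a_{i+1}:=C_J\|\varphi_i\|_p,\qquad\varphi_{i+1}:=a_iw+\varphi_i' .$$

Then $\bar Q^I(a_i+\varphi_i)\le a_{i+1}+\varphi_{i+1}+a_ih$, and by induction $a_i+4C_J\|\varphi_i\|_p\le2^{-i}$. The function $v:=\sum_i(3/2)^i(a_i+\varphi_i)$ has the required properties.

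*Part 3.* If $h=0$, part 2 makes $\lambda^{-n}Z_n$ decay exponentially, contrary to Lemma 2.2. So by (H2), $\langle Q^jf,h\rangle>0$ for some $j$. This number is the limit of $\lambda^{-2l}Z_{j+2l}$. Monotonicity and positivity of $Z_n$ complete the proof. ∎

## B Proofs and Auxiliary Results for Section 3

Define the local errors

$$\xi_k(\varphi):=\gamma_k^N(\varphi)-\gamma_{k-1}^N(Q\varphi),$$

where $\gamma_{-1}^N(Q\varphi)$ means $\gamma_0(\varphi)$. They are martingale differences, and

$$\gamma_n^N(\varphi)-\gamma_n(\varphi)=\sum_{k=0}^n\xi_k(Q^{n-k}\varphi).\tag{B.1}$$

We use the inequality of von Bahr and Esseen (1965): martingale differences $d_i$ satisfy $\mathbb E|\sum_i d_i|^a\le2\sum_i\mathbb E|d_i|^a$ for $1\le a\le2$. Since $G\le1$, conditional independence gives

$$\mathbb E\big[|\xi_k(\varphi)|^{1+b}\,\big|\,\mathcal F_{k-1}\big]\le8\big(Z_{k-1}^N/N\big)^b\,\gamma_{k-1}^N\big(Q|\varphi|^{1+b}\big),\qquad0<b\le1.\tag{B.2}$$

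For bounded $\varphi,\psi\ge0$, it also gives

$$\mathbb E\big[\xi_k(\varphi)\xi_k(\psi)\,\big|\,\mathcal F_{k-1}\big]\le N^{-1}Z_{k-1}^N\,\gamma_{k-1}^N\big(Q(\varphi\psi)\big).\tag{B.3}$$

*Proof of Theorem 3.2, part 1.* Take $p=2+b$, and $I,v,h$ from Proposition 2.4. Write $\bar\gamma_k^N:=\lambda^{-k}\gamma_k^N$ and $\bar\xi_k:=\lambda^{-k}\xi_k$, and set

$$A_0:=\gamma_0(v)+12\gamma_0(h)+18,\qquad\tau:=\inf\{k\ge0:\bar\gamma_k^N(1)>\lambda^{-I}A_0\}.$$

By (B.2), unbiasedness and Hölder's inequality,

$$\mathbb E\big[|\bar\xi_k(\varphi)|^{1+b};\,k\le\tau\big]\le CN^{-b}\big\langle\bar Q^kf,|\varphi|^{1+b}\big\rangle\le CN^{-b}\|\varphi\|_p^{1+b}.$$

For any deterministic sequence $(\varphi_k)$ bounded in $L^p$, the von Bahr–Esseen and Doob inequalities now give

$$\mathbb P\Big(\max_{l\le n\wedge\tau}\Big|\sum_{k=0}^l\bar\xi_k(\varphi_k)\Big|>t\Big)\le\frac{C(n+1)}{t^{1+b}N^b}.\tag{B.4}$$

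Apply (B.4) with $t=1$ to $\varphi_k=\bar Q^{I\lceil k/I\rceil-k}h$, and to the same sequence with $v$ in place of $h$. Suppose that both maxima are at most one. Telescoping gives $\bar\gamma_{lI}^N(h)\le\gamma_0(h)+1$ whenever $lI\le n\wedge\tau$. It also gives $\bar\gamma_0^N(v)\le\gamma_0(v)+1$ and, for $l\ge1$ in the same range,

$$\bar\gamma_{lI}^N(v)\le\tfrac23\bar\gamma_{(l-1)I}^N(v)+4(\gamma_0(h)+1)+2 .$$

By induction $\bar\gamma_{lI}^N(v)\le A_0$. Since $v\ge1$ and $Z_k^N$ is non-increasing, $\bar\gamma_k^N(1)\le\lambda^{-I}A_0$ for all $k\le n\wedge\tau$. Hence $\tau>n$, and we have shown that $\mathbb P(\tau\le n)\le C(n+1)N^{-b}$.

Now apply (B.4) to $\varphi_k=u_{n-k}$. By (B.1), the full sum is $\lambda^{-n}(Z_n^N-Z_n)$. Since $Z_n\ge c\lambda^n$, this gives the probability bound.

The bound on $\mathcal N_n$ follows because $\mathbb E|W-1|=2\mathbb E(1-W)_+$ when $\mathbb EW=1$. Finally, by the triple-angle formula for $\cosh$, the condition $b_*>1$ is equivalent to $(1+3\lambda)r^2<4\lambda^3$. ∎

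*Proof of Theorem 3.2, part 2.* We have $\Lambda(r,\frac12)=\sqrt{r(1+r)/2}<\lambda$, so $B_4<\infty$. Choose $r'\in(r,\lambda^2)$ and iterate Lemma 2.3 with $J=1$. For $\varphi\ge0$ this gives functions $\varphi^{(i)}\ge0$ with $\|\varphi^{(i)}\|_2\le(r'/\lambda)^i\|\varphi\|_2$ and

$$\bar Q^j\varphi\le\varphi^{(j)}+C_1\sum_{i<j}\|\varphi^{(i)}\|_2\,u_{j-1-i}.$$

Multiply by $u_j$. Use $u_j\le\lambda^{-j}$ in the first term and $\|u_ju_l\|_2\le B_4^2$ in the others. The result is

$$\sup_j\|u_j\,\bar Q^j\varphi\|_2\le C\|\varphi\|_2 .\tag{B.5}$$

Let $x_n$ be the supremum of $\lambda^{-2n}\mathbb E[Z_n^N\gamma_n^N(\varphi)]$ over bounded $\varphi\ge0$ with $\|\varphi\|_2\le1$, and let $x_{-1}:=\|f\|_2$. For such $\varphi$, (B.1), (B.3) and (B.5) give

$$\lambda^{-2n}\operatorname{Cov}\big(Z_n^N,\gamma_n^N(\varphi)\big)\le\frac CN\sum_{k=-1}^{n-1}x_k .\tag{B.6}$$

Thus $x_n\le\|f\|_2^2+CN^{-1}\sum_{k<n}x_k$. By Gronwall's lemma, $x_n\le Ce^{C(n+1)/N}$. Taking $\varphi=1$ in (B.6) and using $Z_n\ge c\lambda^n$ proves (3.1). ∎

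*Proof of Theorem 3.3.* In this proof, inner products and norms refer to the probability $m$. Let

$$r_M:=\lim_{\delta\downarrow0}\ \sup_{m(A)\le\delta}\|1_AM1_A\|_2 .$$

We first show that (a) is equivalent to $r_M=0$. Testing with indicators gives one direction. For the other, we use the level-set argument from Cheeger's inequality. Let $\sigma(\delta)$ be the supremum in (a), and let $\varphi\ge0$ be supported on a set of measure at most $\delta$. Integration over the level sets of $\varphi^2$ gives

$$\int\min(\varphi(x),\varphi(y))^2\,m(dx)M(x,dy)\le\sigma(\delta)\|\varphi\|_2^2 .$$

The same integral with the maximum is at most $2\|\varphi\|_2^2$. By the Cauchy–Schwarz inequality, $\langle\varphi,M\varphi\rangle\le\sqrt{2\sigma(\delta)}\,\|\varphi\|_2^2$.

For a potential $G$, let $S_G:=G^{1/2}MG^{1/2}$ and $\lambda(G):=\|S_G\|_2$. This operator is unitarily equivalent to $Q$, and $Z_n(G)=\langle G^{1/2},S_G^nG^{1/2}\rangle$.

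If (a) holds and $U$ is bounded, then $r=0$, and Theorem 3.2 gives (b). Condition (b) gives (c) with $N_n=n^2$.

It remains to suppose that $r_M>0$, and to find a bounded $U$ for which a given sequence $N_n=e^{o(n)}$ fails. We do so by modifying the potential on smaller and smaller sets.

*Claim.* Let $0<g\le G\le1$, $\ \lambda(G)<\lambda'<r_M$ and $\varepsilon>0$. There are a potential $G'$ and integers $n\ge1/\varepsilon$, $N\ge N_n$ such that

$$G\le G'\le1,\qquad\lambda(G')\le\lambda',\qquad m(G'\ne G)\le\varepsilon,\qquad\mathbb P\big(Z_n^N(G')>\varepsilon Z_n(G')\big)\le\varepsilon .$$

*Step 1: the modification.* Write $\lambda:=\lambda(G)$ and $q:=(\lambda+\lambda')/2$. Fix $R>1$ with $1/\log R<(\lambda'-q)/2$. Choose a set $A_0$ of arbitrarily small measure with $\|1_{A_0}M1_{A_0}\|_2>\lambda'$. By continuity, there is $t\le1$ such that $S:=S_{\max(G,t1_{A_0})}$ has norm $\lambda'$.

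Choose $\varphi\ge0$ with $\langle\varphi,S\varphi\rangle>\frac12(q+\lambda')\|\varphi\|_2^2$, and set $\varphi_a:=\varphi1_{\{a\le\varphi<Ra\}}$ for $a>0$. With $u:=\log(\varphi(x)/\varphi(y))$, the bound $|u|\le\cosh u$ gives

$$\begin{aligned}\int_0^\infty\varphi_a(x)\varphi_a(y)\frac{da}a&=\varphi(x)\varphi(y)(\log R-|u|)_+\\&\ge\varphi(x)\varphi(y)\log R-\tfrac12\big(\varphi(x)^2+\varphi(y)^2\big).\end{aligned}$$

Also $\int\|\varphi_a\|_2^2\,da/a=\|\varphi\|_2^2\log R$, and $S$ is symmetric and sub-Markov. Hence some $\psi:=\varphi_a/a$ satisfies $\langle\psi,S\psi\rangle>q\|\psi\|_2^2$. On $B:=\{\psi>0\}$ we have $1\le\psi\le R$.

Set $A:=A_0\cap B$ and $G':=\max(G,t1_A)$. Then $\lambda(G')\le\lambda'$, and $S_{G'}$ agrees with $S$ on $B\times B$. Since $q>\lambda$, this forces $m(A)>0$. For even $n$, Jensen's inequality gives

$$Z_n(G')\ge gR^{-2}\langle\psi,S_{G'}^n\psi\rangle\ge gR^{-2}q^nm(A).$$

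*Step 2: the particles miss the modification.* Let $\kappa:=\frac12\log(q/\lambda)$, and let $n$ be the smallest even integer with $e^{\kappa n}m(A)\ge1$. Then $n\to\infty$ as $m(A_0)\to0$. With constants independent of $A_0$,

$$m(A)\le Ce^{-\kappa n},\qquad Z_n(G')\ge ce^{\kappa n}\lambda^n\ge ce^{\kappa n}Z_n(G).$$

Take $N:=\lceil e^{\kappa n/4}\rceil$, which exceeds $N_n$ for large $n$. Apply Theorem 3.1, with accuracy parameter $n^{-2}$, and Lemma 2.2 to the fixed potential $G$. With probability tending to one, $Z_k^N(G)\ge\lambda^ke^{-o(n)}$ for all $k\le n$. In the same system,

$$\mathbb E\big[Z_{k-1}^N\eta_k^N(A)\big]\le g^{-1}\gamma_k(A)\le g^{-1}\lambda^km(A)^{1/2}.$$

The probability that some particle visits $A$ by time $n$ is therefore at most $Ne^{-\kappa n/2+o(n)}+o(1)=o(1)$.

The systems for $G$ and $G'$ can be coupled to agree until $A$ is visited. Since $\mathbb EZ_n^N(G)=o(Z_n(G'))$, Markov's inequality proves the claim.

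*Step 3: iteration.* Fix $0<g<\lambda'_1<\lambda'_2<\dots<r_M$. Starting from $G_0\equiv g$, apply the claim successively with $\lambda'_j$ and $\varepsilon_j$, obtaining $G_j$, $n_j$ and $N^{(j)}$. Choose $\varepsilon_j\downarrow0$ inductively, so fast that

$$N^{(j)}(n_j+1)g^{-n_j}\sum_{i>j}\varepsilon_i\longrightarrow0 .$$

Let $G_\infty:=\sup_jG_j$, which takes values in $[g,1]$.

For any potential with values in $[g,1]$, unbiasedness and stationarity give $\mathbb E\eta_k^N\le g^{-k}m$. Hence the systems for $G_j$ and $G_\infty$, each with $N^{(j)}$ particles, can be coupled to agree up to time $n_j$ with probability tending to one. Also $Z_{n_j}(G_\infty)\ge Z_{n_j}(G_j)$. It follows that

$$Z_{n_j}^{N^{(j)}}(G_\infty)\big/Z_{n_j}(G_\infty)\longrightarrow0\quad\text{in probability}.$$

For the bounded function $U=\log G_\infty$, we conclude that $\mathcal N_{n_j}>N_{n_j}$ for all large $j$. So (c) fails. ∎
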